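# How Much Correlation Can a Preconditioner Remove? Sharp Limits for HOLP-type Screening under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-dimensional ordinary least-squares projection (HOLP) ranks $p$ variables by $X^TMY$, where the $n\times n$ kernel $M=(XX^T)^{-1}$ is meant to undo the correlation among the predictors. We determine how far this idea can be taken when the design is Gaussian and the kernel is any function of the design.

Positive semidefinite kernels describe marginal screening after an arbitrary left preconditioner. For these kernels, and for correlation matrices $\Sigma$ with bounded condition number and bounded absolute row sums, screening consistency has a sharp threshold in $n/p$, given by an explicit functional of $\Sigma$. Above it, with $n/p$ bounded away from one, a tuning-free semidefinite program is consistent. Below it, every kernel fails with probability bounded away from zero on some model with two coefficients of constant size, even if $\Sigma$ is known. Over all correlation matrices with condition number at most $K$, the critical value of $n/p$ is $\{(\sqrt K-1)/(\sqrt K+1)\}^2$.

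Unrestricted kernels reach further, but not beyond quadratic dimension. For $p\ge n^{1+\delta}$, fixed sparsity $s\ge2$, $K\ge2$ and minimum coefficient $b\le1/24$, their threshold is $p\log p\asymp n^2b^2/K^2$. In particular, no kernel computed from the design attains the exponential dimensions originally stated for HOLP.

## 1 Introduction

When a regression has far more predictors than observations, it is common to discard most of them by a simple ranking before fitting a model. Sure independence screening (SIS; Fan and Lv, 2008) ranks by $X^TY$. It can be misled by correlated predictors, because it estimates $\Sigma\beta$ and not $\beta$.

A widely used remedy is to transform the observations first. Wang and Leng (2016) proposed HOLP, which ranks by $X^T(XX^T)^{-1}Y$, together with a ridge version. HOLP is SIS applied after the Puffer transformation of Jia and Rohe (2015). Related transformations underlie other preconditioned Lasso methods (Wauthier et al., 2013), the distributed method DECO (Wang, Dunson and Leng, 2016) and ridge partial correlation screening (R. Wang et al., 2025).

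The original theory for HOLP is very strong. Suppose that $\mathrm{cond}(\Sigma)\lesssim n^\tau$ and that there are $O(n^\nu)$ nonzero coefficients, each of size at least of order $n^{-\kappa}$, with $2\kappa+5\tau+\nu<1$. Corollary 1 of Wang and Leng states that HOLP ranks all important variables first when $\log p=o(n^{1-2\kappa-5\tau}/\log n)$. Wang, Leng and Dunson (2015, Theorem 6) state a similar guarantee.

These statements need qualification. If $\Sigma$ is well conditioned and $p/n\to\infty$, then $XX^T/p$ tends to the identity, so HOLP inherits the bias of SIS. A correction was published by Wang, Leng and Boot (2021). We have not seen its text, and we claim no priority for any observation about HOLP itself. Numbered results of Wang and Leng refer to their arXiv version.

This leaves open whether a better matrix in place of $(XX^T)^{-1}$ would deliver the guarantee. HOLP has two features that one might keep. It is a marginal screener for preconditioned data, and it is a linear estimate lying in the row space of $X$. In this paper we find the limit of each feature under Gaussian designs.

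For preconditioning, we identify the sample size at which $X^TMX$, with $M$ positive semidefinite, can approximate a prescribed matrix in every entry. Minimizing over diagonal targets gives the exact threshold $n^*(\Sigma)$ for screening consistency. Both results assume a bounded condition number, and their converse halves also assume summable correlations. For example, if the predictors come in independent pairs with correlation $0.6$, the critical dimension is $p=10n$. For general row-space estimates with bounded sparsity and $p=n^\gamma$, $\gamma>1$, the critical exponent is $\gamma=2-2\kappa-2\tau$.

Several earlier results are close to ours. Jia and Rohe show, in the arXiv version of their paper, that the Puffer transformation gives an incoherent design when the eigenvectors of $\Sigma$ are uniformly random. Nouraie and Muller (2026) prove trade-offs for general left transformations when $p<n$, and note that these do not cover screening. Kelner et al. (2021) prove lower bounds for the Lasso with preconditioners acting on the parameters. Optimizing a left factor to reduce coherence is an established idea in compressed sensing (Elad, 2007). We know of no earlier threshold that holds over all left preconditioners.

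The nearest mathematical result is that of Belinschi, Collins and Nechita (2012) on random subspaces of a tensor product. In our language, and for complex designs with identical independent blocks, it describes the attainable values of the *average* diagonal block of $X^TMX$. Screening requires control of all $p^2$ entries. We obtain this at rate $\sqrt{\log p/n}$ and without block structure.

Section 2 introduces the two classes and a screening method for each. Section 3 states the results, Section 4 evaluates the threshold in examples, and Section 5 concludes. The proofs are in the Supplementary Materials.

## 2 Screening with a General Kernel

### 2.1 Two classes of screeners

Consider the model $Y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has columns $X_j$ and $S$ is the support of $\beta$. We say that an estimate $\hat\beta$ *separates* if
$$\min_{j\in S}|\hat\beta_j|>\max_{j\notin S}|\hat\beta_j|.$$
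Screening consistency means that this event has probability tending to one. We write $\mathcal M_d$ for the indices of the $d$ largest $|\hat\beta_j|$, leaving out any that are tied across the cutoff.

**Definition.** A *preconditioned screener* is $\hat\beta=WX^TMY$, with $M\succeq0$ and $W$ diagonal. A *row-space screener* is $\hat\beta=X^TMY$, with $M$ any $n\times n$ matrix. In both cases $M$ and $W$ may depend on $X$ and on independent random numbers, but not on $Y$. An *oracle* screener may also use the covariance matrix $\Sigma$ of the predictors.

Applying SIS to $(FX,FY)$ gives $M=F^TF$, and $W$ allows any standardization of the scores. Both classes contain SIS, HOLP and Ridge-HOLP. The first also contains the ranking by ridge partial correlations. The second contains every linear estimate with values in the row space of $X$.

### 2.2 The sample size needed for a screening matrix

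Write $\Theta=\Sigma^{-1}$ and $Z=X\Sigma^{-1/2}$. To ask that $X^TMX$ resemble a positive definite matrix $\Gamma$ is to ask that $Z^TMZ$ resemble $T=\Theta^{1/2}\Gamma\Theta^{1/2}$. The matrix $Z^TMZ$ is supported on a uniformly random $n$-dimensional subspace, and this limits how far from isotropic $T$ can be. The relevant quantities are
$$n(\Sigma,\Gamma)=p-\frac{(\operatorname{tr}T^{1/2})^2}{\operatorname{tr}T},\qquad n^*(\Sigma)=\min_{\Delta\succ0\text{ diagonal}}n(\Sigma,\Delta).\tag{1}$$
Lemma 1 shows that the minimum is attained and can be computed from the convex program
$$p-n^*(\Sigma)=\min\{\operatorname{tr}(\Theta\Lambda^{-1}):\ \Lambda\succ0,\ \operatorname{diag}\Lambda=\operatorname{diag}\Theta\}.\tag{2}$$

### 2.3 Two screening methods

Our preconditioned screener takes $M$ from the semidefinite program
$$\min_{M\succeq0,\ \mu}\ \mu\quad\text{subject to}\quad X_j^TMX_j\ge1,\quad |X_j^TMX_k|\le\mu,\quad 2\sqrt{\log p}\,\|MX_j\|\le\mu\tag{3}$$
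for all $j\ne k$, and sets $W_{jj}=1/X_j^TMX_j$. It has no tuning parameter.

Our row-space screener uses a bound $s$ on the sparsity. It minimizes, over all $M$, the convex function
$$\mathrm{err}(M)=\sup_{\|v\|_0\le s,\ \|Xv\|\le2\sqrt n}\|X^TMXv-v\|_\infty+2\sqrt{\log p}\,\max_j\|M^TX_j\|.\tag{4}$$
For fixed $s$ this is a cone program of polynomial size. Neither method uses $\Sigma$. Both cost much more than HOLP, and their role is to show that the lower bounds are attained.

## 3 Asymptotic Properties

### 3.1 Conditions and assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. We use two conditions.

**C1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal and $\mathrm{cond}(\Sigma)\le K$. The error $\epsilon\sim N(0,I_n)$ is independent of $X$.

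**C2.** The correlations are summable: $\max_j\sum_k|\Sigma_{jk}|\le L$.

Condition C1 is assumed throughout. It places the eigenvalues of $\Sigma$ in $[1/K,K]$. Condition C2 is assumed only where stated. The coefficient classes are
$$\mathcal B(s,b)=\{\beta:\ 1\le|S|\le s,\ \min_{j\in S}|\beta_j|\ge b,\ \beta^T\Sigma\beta\le1\}.$$
When $p/n$ is bounded below by a constant larger than one, these models satisfy Assumptions A1–A3 of Wang and Leng, with $b\asymp n^{-\kappa}$, $s\asymp n^\nu$ and $K\asymp n^\tau$.

The letters $c$ and $C$ denote positive constants that may change from line to line. In Theorems 1 and 2, the numbers $K$, $L$ and $\delta>0$ are fixed, the constants depend only on them, and $p$ is sufficiently large.

### 3.2 Main theorems

The first theorem says which screening matrices a preconditioner can produce.

**Theorem 1 (Attainable screening matrices).** *Let $\Gamma$ be a deterministic symmetric matrix with eigenvalues in $[1/K,K]$.*

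*(a) If $n(\Sigma,\Gamma)+\delta p\le n\le(1-\delta)p$, then with probability $1-O(1/p)$ there is an $M\succeq0$ with*
$$\|X^TMX-\Gamma\|_{\max}\le C\sqrt{\frac{\log p}{n}},\qquad\|M\|\le\frac Cp.$$

*(b) If $n\le n(\Sigma,\Gamma)-\delta p$ and both $\Sigma$ and $\Gamma$ have absolute row sums at most $L$, then with probability $1-O(e^{-cp})$ every $M\succeq0$ has $\|X^TMX-\Gamma\|_{\max}\ge c$.*

The error therefore drops from a constant to the order of the sampling fluctuations in an independent design. The kernel in part (a) is explicit and is given in (7) below. It is a multiple of the HOLP kernel when $\Sigma=\Gamma=I$.

A screener might tolerate a few correlated columns, or choose its diagonal after seeing $X$. The next theorem shows that neither freedom moves the threshold.

**Theorem 2 (Threshold for preconditioned screening).**

*(a) If $n^*(\Sigma)+\delta p\le n\le(1-\delta)p$, then with probability $1-O(1/p)$ the screener (3) satisfies*
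$$\|\hat\beta-\beta\|_\infty\le C(1+\|\beta\|_1)\sqrt{\frac{\log p}{n}}\quad\text{for all }\beta.$$
*On this event it separates for every $\beta\in\mathcal B(s,b)$, provided that $s\log p\le c\,nb^2$.*

*(b) If C2 holds and $n\le n^*(\Sigma)-\delta p$, there are constants $b,c>0$ such that every oracle preconditioned screener fails to separate with probability at least $c$ for some $\beta\in\mathcal B(2,b)$.*

The vector $\beta$ in part (b) is fixed before the data are drawn. The proof gives the same bound when its two locations and two signs are uniformly random.

Taking the worst case over $\Sigma$ gives a closed form. Put
$$\alpha_K=\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2.$$

**Corollary 1 (The largest removable condition number).** *We have*
$$n^*(\Sigma)\le p-\frac{(\operatorname{tr}\Sigma^{-1/2})^2}{\operatorname{tr}\Sigma^{-1}}\le\alpha_K\,p.\tag{5}$$
*The first inequality is an equality if $\Sigma^{-1}$ and $\Sigma^{-1/2}$ have constant diagonals. Now fix $K>1$ and let $n/p\to\alpha\in[0,1)$.*

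*(a) If $\alpha>\alpha_K$ and $s\log p=o(nb^2)$, the screener (3) is screening consistent, uniformly over $\mathrm{cond}(\Sigma)\le K$ and $\beta\in\mathcal B(s,b)$.*

*(b) If $\alpha<\alpha_K$, the conclusion of Theorem 2(b) holds for a block diagonal $\Sigma$ with condition number $K$ and blocks of bounded size.*

The condition $\alpha>\alpha_K$ is the same as
$$K<\Big(\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\Big)^2,$$
and the right side is the limit of $\mathrm{cond}(ZZ^T)$. So the largest condition number that preconditioning can always remove is that of the Gram matrix of an uncorrelated design. It tends to one as $p/n$ grows.

We now drop positive semidefiniteness, and allow $K$ to grow with $n$.

**Theorem 3 (Threshold for row-space screening).** *Fix $\delta>0$. Let $p\ge n$, $s\ge2$, $K\ge2$ and $0<b\le1/24$ depend on $n$ in any way. The following hold for large $n$, with constants depending only on $\delta$.*

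*(a) If $s\,p\log p\le c\,n^2b^2/K^2$, the screener (4) separates with probability $1-O(1/p)$, for every $\Sigma$ in C1 and every $\beta\in\mathcal B(s,b)$. An oracle row-space screener achieves this without the factor $s$ in the condition.*

*(b) If $p\ge n^{1+\delta}$ and $p\log p\ge Cn^2b^2/K^2$, there is a $\Sigma$ with condition number $K$ for which every oracle row-space screener fails to separate with probability at least $c$ for some $\beta\in\mathcal B(2,b)$.*

*(c) If $p\ge n^{1+\delta}$ and $p\log p/(n^2b^2)\to\infty$, there is a $\Sigma$ with condition number $2$ for which every oracle row-space screener satisfies*
$$\inf_{\beta\in\mathcal B(2,b)}P(S\subset\mathcal M_n)\to0.$$

Parts (a) and (b) match up to a constant when $s$ is bounded or $\Sigma$ is known. Part (c) concerns the weaker sure screening property. Once $p\log p\gg n^2$, a coefficient of constant size can be lost with probability tending to one, although $n$ variables are retained.

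These limits come from acting on the observations only. The linear estimate $\Theta X^TY/n$ need not lie in the row space, and it works in exponential dimension. So does its data-driven version in Javanmard and Montanari (2014).

## 4 Examples

The values below are computed from (1) and (2), not from simulation.

**(i) Correlated pairs.** Let the predictors form independent pairs with correlation $\rho$. The equality case of (5) gives
$$\frac{n^*(\Sigma)}p=\frac{1-\sqrt{1-\rho^2}}2.$$
The critical dimension is $p=10n$ for $\rho=0.6$ and $p=5n$ for $\rho=0.8$.

**(ii) Autoregressive correlation.** For $\Sigma_{jk}=\rho^{|j-k|}$ with fixed $|\rho|<1$,
$$\frac{n^*(\Sigma)}p\to1-\frac1{1+\rho^2}\Big(\frac1{2\pi}\int_0^{2\pi}|1-\rho e^{it}|\,dt\Big)^2.\tag{6}$$
At the values $\rho=0.3$, $0.6$ and $0.9$ used by Wang and Leng, the limits are about $0.041$, $0.123$ and $0.183$. The limit tends to $1-8/\pi^2$ as $\rho\to1$.

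**(iii) Diffuse correlation.** Let $\Sigma=I+\rho H/\sqrt{p-1}$, where $H$ is a symmetric conference matrix: it has zero diagonal, other entries $\pm1$, and $H^2=(p-1)I$. Then $n^*(\Sigma)$ is the same as in (i). But all correlations are $O(p^{-1/2})$, so SIS is consistent for fixed $s$ and $b$ once $n\gg\log p$. Hence C2 cannot simply be deleted from Theorem 2(b).

## 5 Conclusion

We have found how far HOLP can be improved by changing its kernel. For Gaussian designs with condition number at most a fixed $K\ge2$ and fixed sparse signals, preconditioning reaches $p\approx n/\alpha_K$, and arbitrary kernels reach $p\asymp n^2/\log n$.

Three questions remain. First, Theorem 2(b) concerns exact separation and gives a constant failure probability, so the threshold for preconditioned screeners that retain a larger submodel may differ. Second, Theorem 3 leaves a gap of a factor $s$ when $\Sigma$ is unknown and $s$ grows. Third, our lower bounds do not cover kernels tuned with the response, such as Air-HOLP (Joudah et al., 2025).

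# Supplementary Materials

## A: Deterministic results

### The dual form of the threshold

The program (2) and its optimality condition also arise in the design of private linear queries; see Denisov et al. (2022).

**Lemma 1.** *The minimum in (2) is attained at a matrix $\Lambda$ for which $\Delta=\Lambda^{-1}\Theta\Lambda^{-1}$ is diagonal. This $\Delta$ attains the minimum in (1), and (2) holds. Moreover,*
$$K^{-3}\le\Delta_{jj}\le1,\qquad\Lambda=\Delta^{-1/2}(\Delta^{1/2}\Theta\Delta^{1/2})^{1/2}\Delta^{-1/2}.$$

*Proof.* The feasible set is bounded and the objective diverges as $\Lambda$ becomes singular, so a minimizer exists. Its derivatives in the off-diagonal directions vanish, which says that $\Delta$ is diagonal. Then $(\Delta^{1/2}\Lambda\Delta^{1/2})^2=\Delta^{1/2}\Theta\Delta^{1/2}$, which gives the formula for $\Lambda$.

From $\Theta=\Lambda\Delta\Lambda$ we get $\Theta_{jj}\ge\Theta_{jj}^2\Delta_{jj}$. Since $\Theta_{jj}\ge1/\Sigma_{jj}=1$, we have $\Delta_{jj}\le1$. Operator monotonicity of the square root gives $\Delta^{1/2}\Lambda\Delta^{1/2}\succeq(\Delta/K)^{1/2}$. Comparing diagonals and using $\Theta_{jj}\le K$ yields $\Delta_{jj}\ge K^{-3}$.

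Let $R=\Theta^{1/2}\Lambda^{-1}\Theta^{1/2}$. Then $R^2=\Theta^{1/2}\Delta\Theta^{1/2}$ and
$$\operatorname{tr}R^2=\operatorname{tr}(\Delta\Theta)=\operatorname{tr}(\Delta\Lambda)=\operatorname{tr}R.$$
Thus $n(\Sigma,\Delta)=p-\operatorname{tr}R$. For any diagonal $\Delta'\succ0$ and $T=\Theta^{1/2}\Delta'\Theta^{1/2}$, the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}T^{1/2})^2\le\operatorname{tr}(TR^{-1})\operatorname{tr}R=\operatorname{tr}(\Delta'\Lambda)\operatorname{tr}R=\operatorname{tr}T\,\operatorname{tr}R.$$
Hence $n(\Sigma,\Delta')\ge p-\operatorname{tr}R$. ∎

### Separation forces diagonal dominance

Wang, Leng and Dunson (2015) showed that sign-consistent separation for all sparse vectors requires diagonal dominance. We need a counting version. For $0<\mu<1$, call column $j$ of a matrix $\Psi$ *$\mu$-weak* if $\max_{l\ne j}|\Psi_{lj}|\ge\mu|\Psi_{jj}|$.

**Lemma 2.** *Let $\Psi\in\mathbb R^{p\times p}$ have $J$ columns that are $\mu$-weak, and let $\eta\in\mathbb R^p$. Then $\hat\beta=\Psi\beta+\eta$ fails to separate for at least $J(J-3)/2$ of the $4p(p-1)$ vectors $\beta=(\pm e_j\pm\mu e_k)/2$, $j\ne k$. All these vectors belong to $\mathcal B(2,\mu/2)$.*

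*Proof.* We use the identity $(|x+y|+|x-y|)/2=\max(|x|,|y|)$.

Fix a weak column $j$. For a suitable sign, $r=\pm\Psi e_j/2+\eta$ satisfies $\max_{l\ne j}|r_l|\ge\mu|\Psi_{jj}|/2$. Let $l$ attain this maximum, and take $k\notin\{j,l\}$ with $|\Psi_{kk}|\le|\Psi_{jj}|$. Averaged over the two signs of $\beta_k$, the score $|\hat\beta_k|$ equals $\max(|r_k|,\mu|\Psi_{kk}|/2)\le|r_l|$. The average of $|\hat\beta_l|$ is at least $|r_l|$. So separation fails for one of the two signs.

At least $J(J-1)/2$ ordered pairs $(j,k)$ of distinct weak columns satisfy $|\Psi_{kk}|\le|\Psi_{jj}|$, and at most $J$ of them have $k=l$. Finally, $\beta^T\Sigma\beta\le\|\beta\|_1^2\le1$. ∎

### Localized matrices

Call a family of matrices *localized* if, for each $a>0$, there is an $L'$ such that every member lies within $a$, in operator norm, of a matrix whose absolute row and column sums are at most $L'$.

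This property is preserved by sums, products, bounded scalar multiples and principal submatrices. By the Weierstrass theorem, it is also preserved by a fixed real power of symmetric matrices whose spectra lie in a fixed compact subset of $(0,\infty)$. Under C2, Lemma 1 therefore shows that the matrices $\Lambda_{GG}$ and $(\Sigma_{GG})^{-1}$, over all index sets $G$, are localized, with $L'$ depending only on $a$, $K$ and $L$.

## B: A brief review of Gaussian inequalities

We use the following standard results. Here $g$ is a standard Gaussian vector and $t>0$.

**G1** (Vershynin, 2010, Corollary 5.35). With probability at least $1-2e^{-t^2/2}$, the singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$.

**G2** (Vershynin, 2010, Proposition 5.34). If $f$ is $1$-Lipschitz, then $P(|f(g)-Ef(g)|>t)\le2e^{-t^2/2}$.

**G3** (Laurent and Massart, 2000, Lemma 1). If $A\succeq0$, then $|g^TAg-\operatorname{tr}A|\le2\|A\|_F\sqrt t+2\|A\|t$ with probability at least $1-2e^{-t}$.

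**G4** (Gordon, 1988, combined with G2). Let $A$ be a $k\times p$ standard Gaussian matrix and $V$ a nonempty closed subset of the unit sphere. With probability at least $1-e^{-t^2/2}$,
$$\min_{v\in V}\|Av\|>\sqrt{k-1}-E\max_{v\in V}g^Tv-t.$$

**G5** (Vershynin, 2018, Theorem 8.3.23). For $m$ independent and identically distributed points in $\mathbb R^n$, the expected supremum over half-spaces of the absolute difference between empirical and true probability is at most $C\sqrt{n/m}$.

## C: Proofs of the main theory

Both halves of the threshold rest on one consequence of G4.

**Lemma 3.** *Let $Z$ be an $n\times p$ standard Gaussian matrix. Let $H\succ0$ be deterministic with $\operatorname{tr}H^{-1}\le p-n-\delta p$, where $\delta p\ge2$. Then $ZHZ^T\succeq ZZ^T$ with probability at least $1-e^{-\delta^2p/32}$.*

*Proof.* Let $V=\{v:\|v\|=1,\ v^THv\le1\}$. It suffices to show that the row space of $Z$ misses $V$, and we may assume that $V$ is nonempty. This row space has the law of the kernel of a $(p-n)\times p$ Gaussian matrix. Also,
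$$E\max_{v\in V}g^Tv\le E\|H^{-1/2}g\|\le\sqrt{p-n-\delta p}.$$
Since $\sqrt{p-n-1}-\sqrt{p-n-\delta p}\ge\delta\sqrt p/4$, the claim follows from G4. ∎

### Proof of Theorem 1

Let $T=\Theta^{1/2}\Gamma\Theta^{1/2}$, $\gamma=\operatorname{tr}T^{1/2}/\operatorname{tr}T$ and $R=\gamma T^{1/2}$. Then $\gamma$ and the eigenvalues $r_i$ of $R$ lie in $[c,C]$, and
$$\Sigma^{1/2}R^2\Sigma^{1/2}=\gamma^2\Gamma,\qquad\operatorname{tr}R=\operatorname{tr}R^2=q:=p-n(\Sigma,\Gamma)\le p.$$

**Part (a).** Put $\theta=(p-n)/q\in[\delta,1-\delta]$ and $\zeta=\sqrt{\log p/p}$. Note that $n\ge\delta p$ and $q\ge\delta p$. Define
$$B=Z(R^{-1}-\theta I)Z^T,\qquad Q=B^{-1}ZZ^TB^{-1},\qquad M=\frac{Q}{1+\theta^2\operatorname{tr}Q}.\tag{7}$$
We shall show that, for fixed unit vectors $u$ and $v$, with probability $1-O(p^{-4})$,
$$\|M\|\le C/p,\qquad|u^T(Z^TMZ-R^2)v|\le C\zeta.\tag{8}$$
Applying (8) to the unit vectors $\Sigma^{1/2}e_j$ and $\Sigma^{1/2}e_k$ proves part (a) for the kernel $M/\gamma^2$.

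By rotational invariance we may take $R$ diagonal. Let $z_i$ be the columns of $Z$ and $d_i=1/r_i-\theta$, so that $B=\sum_id_iz_iz_i^T$. Some $d_i$ may be negative. Let $B_i$ and $Q_i$ be defined as in (7) with column $i$ removed and the same $\theta$.

*Step 1: $B$ is positive definite.* For a small constant $a>0$, let $H=(R^{-1}-aI)/(\theta-a+a\delta/2)$. Since $\operatorname{tr}R=\operatorname{tr}R^2=q$,
$$\operatorname{tr}H^{-1}\le(\theta-a+a\delta/2)\,q\,(1+a+Ca^2)\le q(\theta-a\delta/4)\le p-n-cp.$$
Lemma 3 gives $B\succeq(a\delta/2)ZZ^T$. The same argument applies after removing a column. Together with G1, this shows that, with probability $1-O(e^{-cp})$,
$$\|Z\|\le3\sqrt p,\qquad B\succeq cpI,\qquad B_i\succeq cpI,\qquad\|z_i\|^2\ge n/2\quad\text{for all }i.$$
On this event $B^{-1}$, $B_i^{-1}$, $Q$, $Q_i$ and $M$ have norm at most $C/p$.

*Step 2: the diagonal entries.* Put
$$m=\operatorname{tr}B^{-1},\qquad h=\operatorname{tr}Q,\qquad m_i=z_i^TB_i^{-1}z_i,\qquad h_i=z_i^TQ_iz_i.$$
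The differences $B^{-1}-B_i^{-1}$ and $Q-Q_i$ have rank at most three, so their traces are $O(1/p)$. Apply G3 conditionally on the columns other than $z_i$. With probability $1-O(p^{-4})$, for all $i$,
$$m_i=m+O(\zeta),\qquad h_i=h+O(\zeta).$$
As in Silverstein and Bai (1995), we use the identity $(1+d_im_i)B^{-1}z_i=B_i^{-1}z_i$. It gives
$$z_i^TB^{-1}z_i=\frac{m_i}{1+d_im_i},\qquad z_i^TQz_i=\frac{h_i+m_i^2}{(1+d_im_i)^2}.\tag{9}$$
By Step 1, both $m_i$ and $z_i^TB^{-1}z_i$ lie in $[c,C]$. Hence $1+d_im_i\ge c$, and so $1+d_im\ge c$.

Let $F(x)=\sum_i(1+d_ix)^{-1}$. It is convex on the interval where all denominators are positive, and this interval contains $m$ and $1/\theta$. Since $1+d_i/\theta=1/(\theta r_i)$,
$$F(1/\theta)=\theta q=p-n,\qquad F'(1/\theta)=-\theta^2(1-\theta)q\le-cp.$$
From $n=\sum_id_iz_i^TB^{-1}z_i$ and (9) we get $F(m)=p-n+O(p\zeta)$. From $\operatorname{tr}(QB)=\operatorname{tr}(B^{-1}ZZ^T)$ and (9) we get
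$$-(h+m^2)F'(m)+O(p\zeta)=\sum_iz_i^TB^{-1}z_i\ge cp.$$
Since $0<h+m^2\le C$, this gives $F'(m)\le-cp$. By convexity, $F'\le-cp$ on the whole segment between $m$ and $1/\theta$. Therefore $m=1/\theta+O(\zeta)$, and (9) yields
$$z_i^TMz_i=r_i^2+O(\zeta)\quad\text{for all }i.\tag{10}$$

*Step 3: general directions.* Let $\mathcal G=\{Z:\|Z\|\le3\sqrt p,\ B\succeq cpI\}$ and $f(Z)=u^TZ^TMZv$. On $\mathcal G$ we have $\|Z^TMZ\|\le C$. For $Z,Z'\in\mathcal G$, the identity $B^{-1}-B'^{-1}=B^{-1}(B'-B)B'^{-1}$ gives in turn
$$\|Q-Q'\|\le Cp^{-3/2}\|Z-Z'\|,\qquad|h-h'|\le Cp^{-1/2}\|Z-Z'\|,$$
and $|f(Z)-f(Z')|\le Cp^{-1/2}\|Z-Z'\|_F$.

Extend $f$ from $\mathcal G$ to all matrices, keeping its bound and its Lipschitz constant. By G2 and $P(\mathcal G^c)=O(e^{-cp})$, with probability $1-O(p^{-4})$,
$$f(Z)=u^TE[Z^TMZ\,1_{\mathcal G}]v+O(\zeta).$$
Changing the sign of a column of $Z$ changes neither $M$ nor $\mathcal G$, so the expected matrix is diagonal. By (10) it is within $C\zeta$ of $R^2$ in operator norm. This proves (8).

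**Part (b).** Let $N=\Theta^{1/2}(R^{-1}-I)\Theta^{1/2}$. This matrix is localized, and $\operatorname{tr}(N\Gamma)=\gamma^{-2}\operatorname{tr}(R-R^2)=0$.

The matrix $H=R^{-1}/(1+\delta/2)$ has $\operatorname{tr}H^{-1}\le p-n-\delta p/2$. By Lemma 3, with probability $1-e^{-cp}$,
$$XNX^T\succeq\frac\delta2ZZ^T\succeq\frac\delta{2K}XX^T.$$
On this event, every $\Phi=X^TMX$ with $M\succeq0$ satisfies $\operatorname{tr}\{N(\Phi-\Gamma)\}\ge\delta\operatorname{tr}\Phi/(2K)$. On the other hand, localization with accuracy $a$ gives
$$\operatorname{tr}\{N(\Phi-\Gamma)\}\le L'p\,\|\Phi-\Gamma\|_{\max}+a(\operatorname{tr}\Phi+\operatorname{tr}\Gamma).$$
We may assume that $\|\Phi-\Gamma\|_{\max}\le1/(2K)$, in which case $\operatorname{tr}\Phi\ge\operatorname{tr}\Gamma/2\ge p/(2K)$. Taking $a=\delta/(12K)$ gives $\|\Phi-\Gamma\|_{\max}\ge\delta/(8K^2L')$. ∎

### Proof of Theorem 2

Let $\Lambda$ and $\Delta$ be as in Lemma 1.

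**Part (a).** Apply Theorem 1(a) with $\Gamma=\Delta$ and with $K^3$ in place of $K$, and multiply the resulting kernel by $2K^3$. Since $\|X\|\le C\sqrt p$ with probability $1-O(e^{-cp})$, the optimal value in (3) satisfies $\mu\le C\sqrt{\log p/n}$ with probability $1-O(1/p)$.

For the optimal $M$, the variable $X_j^TM\epsilon$ is $N(0,\|MX_j\|^2)$ given $X$. Hence $\max_j|X_j^TM\epsilon|\le\mu$ with probability at least $1-2/p$. Since $W_{jj}\le1$, it follows that $\|\hat\beta-\beta\|_\infty\le\mu(1+\|\beta\|_1)$. The last claim follows from $\|\beta\|_1\le\sqrt{sK}$ on $\mathcal B(s,b)$.

**Part (b).** *Step 1: an inequality that survives the deletion of columns.* For an index set $G$, write $\Sigma_G=\Sigma_{GG}$ and $N_G=\Lambda_{GG}-\Sigma_G^{-1}$. By block inversion, $\Theta_{GG}-\Sigma_G^{-1}$ is positive semidefinite, with rank at most $|G^c|$ and norm at most $K$. As $\Lambda$ and $\Theta$ have the same diagonal,
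$$(N_G)_{jj}\ge0,\qquad\operatorname{tr}N_G\le K|G^c|.\tag{11}$$
Block inversion also shows that $(\Lambda_{GG})^{-1}$, padded with zeros, is at most $\Lambda^{-1}$ in the semidefinite order. Therefore
$$\operatorname{tr}\{\Sigma_G^{-1}(\Lambda_{GG})^{-1}\}\le\operatorname{tr}\{\Theta_{GG}(\Lambda_{GG})^{-1}\}\le p-n^*(\Sigma)\le p-n-\delta p.$$

Suppose that $|G^c|\le\delta p/4$. Then $H=\Sigma_G^{1/2}\Lambda_{GG}\Sigma_G^{1/2}/(1+\delta/4)$ satisfies $\operatorname{tr}H^{-1}\le|G|-n-\delta p/2$. Apply Lemma 3 and G1 to the standard Gaussian matrix $X_G\Sigma_G^{-1/2}$. With probability $1-O(e^{-cp})$,
$$X_GN_GX_G^T\succeq\frac\delta4X_G\Sigma_G^{-1}X_G^T\succeq cpI.$$

There are at most $(e/\delta_1)^{\delta_1p}$ sets with $|G^c|\le\delta_1p$. For a small constant $\delta_1\le\delta/4$, the last display therefore holds for all of them at once, together with $XX^T\preceq9KpI$, with probability $1-O(e^{-cp})$. On this event there is a constant $c_1>0$ such that
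$$\operatorname{tr}(N_G\Phi_{GG})\ge c_1\operatorname{tr}\Phi\quad\text{for all }\Phi=X^TMX,\ M\succeq0,\ |G^c|\le\delta_1p.\tag{12}$$

*Step 2: many columns are weak.* We claim that, for small constants $\mu$ and $\delta_2$, (12) forces every matrix $W\Phi$ to have more than $\delta_2p$ columns that are $\mu$-weak. Suppose otherwise.

If $j\ne k$ are both non-weak, multiplying their defining inequalities gives $W_{jj}W_{kk}\ne0$ and
$$\Phi_{jk}^2<\mu^2\Phi_{jj}\Phi_{kk}.\tag{13}$$
In particular $\operatorname{tr}\Phi>0$.

Let $\phi_1\ge\phi_2\ge\cdots$ be the ordered diagonal entries of $\Phi$. For small $\delta_2$ and large $p$, the sum of $1/i$ over $\delta_2p\le i\le\delta_1p/2$ is at least $\frac12\log(\delta_1/\delta_2)$. So some $i$ in this range satisfies
$$i\phi_i\le\frac{2\operatorname{tr}\Phi}{\log(\delta_1/\delta_2)}.$$
Form $G$ by deleting the weak columns and the $i$ columns with the largest diagonal entries. Then $|G^c|\le2i\le\delta_1p$.

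By (11), the diagonal of $\Phi_{GG}$ contributes at most $2Ki\phi_i$ to $\operatorname{tr}(N_G\Phi_{GG})$. The off-diagonal part of $\Phi_{GG}$ has nuclear norm at most $2\operatorname{tr}\Phi$, and by (13) its entries are bounded by $\mu(\Phi_{jj}+\Phi_{kk})/2$. Localizing $N_G$ with accuracy $c_1/8$, we obtain
$$\operatorname{tr}(N_G\Phi_{GG})\le\Big\{\frac{4K}{\log(\delta_1/\delta_2)}+\frac{c_1}4+\mu L'\Big\}\operatorname{tr}\Phi.$$
For small $\delta_2$ and $\mu$ this contradicts (12), which proves the claim.

*Step 3: conclusion.* Apply Lemma 2 with $\Psi=W\Phi$ and $\eta=WX^TM\epsilon$, neither of which depends on $\beta$. The failure probability, averaged over the vectors in that lemma, is at least $\delta_2^2/8-o(1)$. Hence one of these vectors has the required property, with $b=\mu/2$. ∎

### Proof of Corollary 1 and of (6)

Taking $\Delta=I$ in (1) gives the first inequality in (5). If the two diagonals are constant, $\Lambda=(\operatorname{tr}\Theta/\operatorname{tr}\Theta^{1/2})\Theta^{1/2}$ is feasible in (2) and gives equality.

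The second inequality is Kantorovich's. The eigenvalues $x$ of $\Theta^{1/2}$ lie in some interval $[a,a\sqrt K]$. Averaging $(x-a)(a\sqrt K-x)\ge0$ over them gives
$$a(1+\sqrt K)\,\overline x\ \ge\ \overline{x^2}+a^2\sqrt K\ \ge\ 2aK^{1/4}\big(\overline{x^2}\big)^{1/2}.$$
Thus $\overline x^{\,2}/\overline{x^2}\ge4\sqrt K/(1+\sqrt K)^2=1-\alpha_K$. Part (a) now follows from Theorem 2(a).

For part (b), take a rational $w\in(0,1)$. By the theorem of Horn (1954), any positive numbers with mean one are the eigenvalues of a correlation matrix. So there is a correlation matrix $\Sigma_0$ with a fraction $w$ of its eigenvalues equal to some $\lambda$ and the rest equal to $K\lambda$. Every power of $\Sigma_0$ is an affine function of $\Sigma_0$, and hence has constant diagonal.

Let $\Sigma$ consist of copies of $\Sigma_0$ and an identity block of bounded size. Using a block diagonal $\Lambda$ in (2) gives
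$$\frac{n^*(\Sigma)}p\ge1-\frac{(w\sqrt K+1-w)^2}{wK+1-w}-o(1).$$
The main term equals $\alpha_K$ at $w=1/(1+\sqrt K)$. Choose a nearby rational $w$ for which it exceeds $\alpha$, and apply Theorem 2(b).

For (6), the matrix $\Theta$ is tridiagonal. Apart from its first and last diagonal entries, it is Toeplitz with symbol $f(t)=|1-\rho e^{it}|^2/(1-\rho^2)$. Polynomial approximation shows that $(\Theta^{1/2})_{jj}\to(2\pi)^{-1}\int\sqrt f$ as $\min(j,p-j)\to\infty$.

Choose a positive diagonal $D$ so that $\Lambda=D\Theta^{1/2}D$ is feasible in (2). Its entries lie in $[c,C]$, and $\|D^2-(\operatorname{tr}\Theta/\operatorname{tr}\Theta^{1/2})I\|_F^2=o(p)$. Hence the first inequality in (5) is an equality up to $o(p)$, and evaluating the traces gives (6). ∎

### Proof of Theorem 3

**Part (a).** The kernel multiplies moments from independent samples, a device also used by Kong and Valiant (2018).

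Split the rows into two parts $X^{(1)}$ and $X^{(2)}$ of sizes $n_1,n_2\ge n/3$. Put $\hat\Sigma_i=X^{(i)T}X^{(i)}/n_i$. Let $M_0$ have upper right block $X^{(1)}\Theta^2X^{(2)T}/(n_1n_2)$ and zeros elsewhere. Then $X^TM_0X=\hat\Sigma_1\Theta^2\hat\Sigma_2$. With $u_j=\Theta^2\hat\Sigma_1e_j$,
$$(X^TM_0Xv-v)_j=e_j^T(\hat\Sigma_1-\Sigma)\Theta v+u_j^T(\hat\Sigma_2-\Sigma)v,\qquad\|M_0^TX_j\|^2=\frac{u_j^T\hat\Sigma_2u_j}{n_2}.\tag{14}$$

Write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$ and $\omega=\sqrt{s\log p/n}$. The hypothesis makes $\omega$ smaller than any prescribed constant. We have $\|\Theta v\|_\Sigma\le K\|v\|_\Sigma$. By G1, with probability $1-O(1/p)$,
$$\|u_j\|_\Sigma=\frac{\|\Theta Z^{(1)T}X^{(1)}e_j\|}{n_1}\le CK\sqrt{p/n}\quad\text{for all }j.$$

Let $\hat\Sigma$ be $\hat\Sigma_1$, $\hat\Sigma_2$ or $X^TX/n$. By G1, on a fixed subspace of dimension at most $s+1$,
$$|u^T(\hat\Sigma-\Sigma)v|\le C\omega\|u\|_\Sigma\|v\|_\Sigma$$
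for all $u$ and $v$, with probability at least $1-2p^{-8s}$. For each $j$ and each set $A$ of size $s$, apply this bound three times:

- to $\hat\Sigma_1$ on the span of $e_j$ and $\{\Theta e_k:k\in A\}$;
- to $\hat\Sigma_2$, given $X^{(1)}$, on the span of $u_j$ and $\{e_k:k\in A\}$;
- to $X^TX/n$ on the span of $\{e_k:k\in A\}$.

All these bounds hold together with probability $1-O(1/p)$. The third gives $\|v\|_\Sigma/2\le\|Xv\|/\sqrt n\le2\|v\|_\Sigma$ for all $s$-sparse $v$. So $\beta$ is among the vectors in the supremum in (4), and all those vectors have $\|v\|_\Sigma\le4$. By (14),
$$\mathrm{err}(M_0)\le CK\frac{\sqrt{s\,p\log p}}n<\frac b2.$$
The minimizer of (4) has no larger value. Bounding its noise term as in Theorem 2(a) gives $\|\hat\beta-\beta\|_\infty<b/2$, which implies separation.

An oracle can use $M_0$ itself. Then (14) is needed only for $v=\beta$, which involves $2p$ subspaces of dimension at most two. The same argument applies with $\omega=\sqrt{\log p/n}$.

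**Preparation for parts (b) and (c).** Let $\lambda=3/(K+2)\le3/4$. Let $\Sigma$ consist of $m=\lfloor p/3\rfloor$ copies of the $3\times3$ matrix
$$\Sigma_0=\lambda I+(1-\lambda)\mathbf1\mathbf1^T,$$
padded with an identity block. The eigenvalues of $\Sigma_0$ are $\lambda$, $\lambda$ and $3-2\lambda$, so $\mathrm{cond}(\Sigma)=K$.

The zero kernel always fails and rankings are scale invariant, so we may assume that $\|M\|_F=1$. Put $\Phi=X^TMX$. Let $U$ be one of the $m$ blocks, chosen uniformly and independently, and let $j$ be its first index. We need three estimates.

*(i) A typical block of $\Phi$ is close to a multiple of $\Sigma_0$.* Write $Z_U^TMZ_U=tI+D$ with $\operatorname{tr}D=0$. We claim that
$$\Phi_{UU}=t\Sigma_0+\Sigma_0^{1/2}D\Sigma_0^{1/2},\qquad E\|D\|\le C(1+n/\sqrt p).\tag{15}$$
The identity is immediate. For the bound, a given entry of $D$ on block $i$ equals $\langle M,\xi_i\rangle$, where $\xi_i$ has the form $z_kz_l^T$ with $k\ne l$, or $z_kz_k^T-\frac13\sum_lz_lz_l^T$, with indices in that block.

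The $\xi_i$ are independent and identically distributed, and $E\langle A,\xi_i\rangle^2\le2\|A\|_F^2$ for each fixed $A$. Consequently $E\|\xi_i\|_F^2\le2n^2$. Symmetrization and contraction, with independent random signs $\sigma_i$, give
$$E\sup_{\|A\|_F\le1}\frac1m\sum_i|\langle A,\xi_i\rangle|\le\sqrt2+\frac2mE\Big\|\sum_i\sigma_i\xi_i\Big\|_F\le\sqrt2+\frac{2\sqrt2\,n}{\sqrt m}.$$
Summing over the nine entries proves (15).

*(ii) The noise in a typical score is bounded.* Since $\|\Sigma\|\le3$,
$$E(X_j^TM\epsilon)^2\le\frac{E\|M^TX\|_F^2}m\le\frac{E\|X\|^2}m\le C.\tag{16}$$

*(iii) Many scores are large.* Let $t_n$ be the upper $(n/p)^{1/4}$ quantile of $N(0,1)$. Since $p\ge n^{1+\delta}$, we have $t_n\ge c\sqrt{\log p}$. Apply G5 and Markov's inequality to the first columns of the $m$ blocks. With probability $1-o(1)$, every nonzero $w\in\mathbb R^n$ has $X_k^Tw\ge t_n\|w\|$ for at least $m(n/p)^{1/4}/2>n$ indices $k$.

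We use this with $w=MY$. Given $X$, $M$ and $\beta$, the Gaussian Laplace transform satisfies
$$Ee^{-x\|MY\|^2}\le\det(I+2xM^TM)^{-1/2}\le(2x)^{-1/2}.$$
Taking $x=1/(2a^2)$ gives $P(\|MY\|\le a)\le2a$. Thus, for any $\beta$ depending only on $U$ and any fixed $a>0$,
$$P\big(|\hat\beta_k|>at_n\text{ for more than }n\text{ indices }k\big)\ge1-2a-o(1).\tag{17}$$

**Part (b).** Suppose that the failure probability is less than a small constant $c$ throughout $\mathcal B(2,b)$. Put $\mu=1/12$, and let $J$ count the $\mu$-weak columns of $\Phi$. Lemma 2 gives $EJ\le\sqrt{8c}\,p+3$. So, for small $c$, the block $U$ contains no weak column with probability at least $0.9$.

On this event let $\phi=\max_{k\in U}|\Phi_{kk}|$. The off-diagonal entries of $\Phi_{UU}$ are at most $\mu\phi$ in absolute value. Evaluating (15) at the eigenvectors $(e_k-e_l)/\sqrt2$ gives
$$|(\Phi_{kk}+\Phi_{ll})/2-\lambda t|\le\lambda\|D\|+\mu\phi$$
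for all three pairs in $U$. Hence the mean diagonal entry is within $\lambda\|D\|+\mu\phi$ of $\lambda t$, and
$$\phi\le\lambda|t|+3\lambda\|D\|+3\mu\phi.$$
Evaluating (15) at $\mathbf1/\sqrt3$ then gives $3(1-\lambda)|t|\le3\|D\|+3\mu\phi$, so that $|t|\le4\|D\|+4\mu\phi$. Combining the two bounds yields $\phi\le7\lambda\|D\|+6\mu\phi$, and therefore
$$\phi\le14\lambda\|D\|\le42\|D\|/K.$$

Now take $\beta=be_j$. By (15), (16) and Markov's inequality, with probability at least $0.7$,
$$|\hat\beta_j|\le b\phi+|X_j^TM\epsilon|\le C\Big(1+\frac{bn}{K\sqrt p}\Big).$$
If the constant in the hypothesis is large enough, the right side is below $0.04\,t_n$ for large $n$. By (17) with $a=0.04$, separation fails with probability at least $0.6$. The same is then true for some fixed block, which contradicts our supposition.

**Part (c).** Take $K=2$, so that the correlation within a block is $1/4$. Let $\beta$ equal $b(1,-4,0)^T$ on $U$ and zero elsewhere. Then $\beta^T\Sigma\beta=15b^2\le1$ and $(\Sigma\beta)_j=0$. The term $t\Sigma_0$ in (15) therefore contributes nothing to $\hat\beta_j$. By (15) and (16),
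$$E|\hat\beta_j|\le C(1+bn/\sqrt p)=o(t_n).$$
With (17), this gives $P(j\in\mathcal M_n)\le2a+o(1)$ for every $a>0$, uniformly over screeners. Choosing the block for which this probability is smallest completes the proof. ∎
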